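\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ra}{\rightarrow}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{The price of properness for (multivariate) linear differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. Lomadze represents a linear differential system by a first order state model that is proper (regular at infinity) and has a pencil of Kronecker-Weierstrass type. It is shown that properness, which costs nothing in dimension one, can by itself force a model to be very large. There are explicit first order systems in $n$ variables, with $O(n)$ unknowns, all of whose proper models have $2^{\Omega(n)}$ states, whatever the pencil. There are others, with $O(n^2)$ unknowns, that need $2^{2^{\Omega(n)}}$ states in every proper model whose pencil has constant rank, and in particular in every proper observable model. The latter bound is optimal up to the constant in the second exponent.

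\bigskip

\section{Introduction}

In what follows, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $\U$ is the space of $\F$-valued smooth functions (or distributions) on $\mathbb{R}^n$. The indeterminates $s=(s_1,\ldots,s_n)$ act on $\U$ as the partial derivatives $\partial=(\partial_1,\ldots,\partial_n)$. One more indeterminate, $s_0$, serves for homogenization.

A linear differential system with signal number $q$ is the kernel $\B\subseteq\U^q$ of an operator $R(\partial)$, where $R$ is a polynomial matrix. The system is of {\em first order} if $R$ can be chosen of degree $\leq 1$. A {\em model} of $\B$ is an equation
\begin{equation}\label{model}
K_1\partial_1x+\cdots+K_n\partial_nx-Lx=Mw
\end{equation}
with constant matrices that is solvable for $x$ exactly when $w\in\B$. The components of $x$ are the {\em states}, and $sK-L=s_1K_1+\cdots+s_nK_n-L$ is the {\em pencil} of the model.

For $n=1$, the smallest possible size is attained by a model that is observable and controllable at infinity (see Willems \cite{W}). Lomadze \cite{L} extends these two requirements to all $n$ as follows:

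(A) up to similarity, $sK-L$ is a direct sum of Jordan pencils;

(B) $[\,sK-s_0L\ \ M\,]$ is regular at infinity.\\
A model with property (A) is a {\em KW-model}, and a model with property (B) is {\em proper}. He proves that each system $\B$ has a minimal proper KW-model, unique up to similarity, and he computes its number of states $\mu(\B)$.

Condition (A) is very rigid, and one may hope to get small proper models by allowing other pencils. For an individual system the gain can indeed be enormous. In this paper, we show that in the worst case large models are unavoidable as long as (B) is kept. We construct three families of first order systems, with integer coefficients of absolute value at most $2$.

\begin{itemize}
\item In the first family $q\leq 2n^2$, and every proper model whose pencil has constant rank on $\mathbb{C}^n$ has at least $2^{2^{n/5-O(1)}}$ states (Theorem \ref{double}). This class of models includes all observable models and all KW-models. Minimal proper KW-models match the bound up to the constant in the second exponent. More generally, if the rank drops only in codimension $c$, we get a lower bound that is doubly exponential in $c$.

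\item In the second family $q\leq 7n$, and {\em every} proper model has at least $2^{n/14-O(\log n)}$ states (Theorem \ref{single}). Here nothing is assumed about the pencil.

\item In the third family $\mu(\B)$ is doubly exponential in $n$, although there is a proper observable model with at most $5n$ states (Theorem \ref{waste}).
\end{itemize}

{\em Remark}. A first order system always has an observable model with $q$ states and a KW-model with $O(n^3q)$ states. So the first two bounds disappear when (B) is dropped.

Doubly exponential lower bounds for polynomial ideals go back to Mayr and Meyer \cite{MM}, who built on the nested counters of Lipton \cite{Lip}. For Gr\"obner bases and syzygies, see M\"oller and Mora \cite{MoMo}, Huynh \cite{H}, Bayer and Stillman \cite{BS} and Yap \cite{Y}. Our Section 4 is a variant of the Mayr-Meyer construction. These results concern equations in the original unknowns. They bear on KW-models, because the Kronecker indices of a minimal proper KW-model are the degrees of such equations. Theorem \ref{waste} shows that they do not carry over to other pencils, not even to observable ones: an obstruction of this kind can be removed by a few states. Lower bounds for general pencils are usually obtained by counting dimensions, as for the determinantal representations in \cite{B}. Such a count cannot exceed the number of coefficients of the given equations, and for a first order system this number is small.

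We therefore use two other obstructions. The first is a relation that cannot be derived from the {\em totality} of relations of moderate degree without passing through much higher degrees. The second is a family of relations of low degree whose coefficients are the numbers $2^{2^j}$; to it we apply the counting method of Strassen \cite{St} and Schnorr \cite{Sch}. We know of no earlier lower bound, superpolynomial in the size of the system, for proper observable models or for arbitrary proper models.

We write $S=\F[s]$ and $T=\F[s_0,s]$. Elements of free modules are rows, and the degree of a row is the largest total degree of its entries. Monomials have coefficient $1$. Logarithms are to the base $2$.

\section{Preliminaries}

For a system $\B\subseteq\U^q$, let $\B^\perp$ be the module of all $f\in S^q$ such that $f(\partial)w=0$ for every $w\in\B$. By the fundamental principle, $\U$ is an injective cogenerator over $S$ (see Oberst \cite{O}). This has two standard consequences. First, if $\B=\ker R(\partial)$, then $\B^\perp$ is the row module of $R$. Second, every equation (\ref{model}) is a model of some linear differential system $\B$, and
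\begin{equation}\label{elim}
\B^\perp=\{yM\ |\ y\in S^\nu,\ yP=0\}.
\end{equation}
Here and below, $P=sK-L$ has size $\nu\times\ell$, so that $\ell$ is the number of states.

Let $\rho$ be the rank of $P$ over $\F(s)$. The {\em singular set} of the model is the algebraic set
$$
Z=\{\lambda\in\mathbb{C}^n\ |\ \mathrm{rank}\,P(\lambda)<\rho\}.
$$
The model has {\em constant rank} if $Z$ is empty. It is {\em observable} if, in addition, $\rho=\ell$.

{\em Example 1}. If $R$ has degree $\leq 1$, then the equations $R(\partial)x=0$, $x=w$ form an observable model of $\ker R(\partial)$ with $q$ states.

{\em Example 2}. The Jordan pencil of index $d$ has one row for each monomial of degree $\leq d$, and it has
$$
\frac{nd}{d+1}\binom{n+d}{d}
$$
columns; this number is at least $d$. The row $\eta_d$ listing these monomials maps the cokernel of the pencil isomorphically onto $S$. (See Lemma 1 in \cite{L}, and put $s_0=1$ in the exact sequence (5) there.) Hence KW-models have constant rank, and the rows that annihilate the Jordan pencil are the multiples of $\eta_d$.

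A matrix $R$ gives rise to a KW-model $KW(R)$ of $\ker R(\partial)$, with one Jordan pencil of index $d$ for each row of degree $d$. For a first order system, $(n+1)q$ rows of degree $\leq 1$ suffice, which gives $O(n^3q)$ states. By Lemma 5 in \cite{L}, $KW(R)$ is proper if $s_0$ is not a zero divisor modulo the homogenized rows of $R$. This is the case when the rows form a Gr\"obner basis for a term order refining the degree. If the reduced Gr\"obner basis of $\B^\perp$ for such an order has degree $\leq\delta$, then it has at most $q\binom{n+\delta}{n}$ elements, and so
\begin{equation}\label{upper}
\mu(\B)\leq nq\binom{n+\delta}{n}^2.
\end{equation}

Our systems will come from ideals. Call a finite set $C$ of monomials {\em connected} if $1\in C$ and every other $m\in C$ has the form $s_im'$ with $m'\in C$. Let $e(m)$, $m\in C$, be the standard basis of $S^C$, and define the homomorphism
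$$
\pi:S^C\ra S,\qquad \pi(e(m))=m.
$$
For an ideal $J\subseteq S$, let $\B(J,C)\subseteq\U^C$ be the system with $\B(J,C)^\perp=\pi^{-1}(J)$.

\begin{lem}\label{first}
If $C$ is connected and $J$ is generated by $\F$-linear combinations of elements of $C$, then $\B(J,C)$ is of first order. Its equations can be chosen to have no coefficients other than $0$, $\pm1$ and those of the generators.
\end{lem}
{\em Proof}. For each $m\neq 1$ in $C$, choose a factorization $m=s_im'$ as above and take the row $e(m)-s_ie(m')$. Modulo these rows, every $f\in S^C$ is congruent to $\pi(f)e(1)$. Hence they generate $\ker\pi$. To generate $\pi^{-1}(J)$, add the constant row $\sum c_me(m)$ for each generator $\sum c_mm$ of $J$. $\quad\Box$

\section{Properness}

Condition (B) means that $s_0$ is not a zero divisor on
$$
T^{\ell+q}\,/\,T^\nu[\,sK-s_0L\ \ M\,].
$$
Our lower bounds use it only through the following lemma.

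\begin{lem}\label{degree}
Let (\ref{model}) be a proper model of $\B$. If $f\in\B^\perp$ has degree $\leq k$, then there is a row $y$ of degree $\leq k$ such that $yP=0$ and $yM=f$.
\end{lem}
{\em Proof}. By (\ref{elim}), there is such a $y$ of degree $\leq k'$, for some $k'\geq k$. Put $\tilde y=s_0^{k'}y(s/s_0)$ and $\tilde f=s_0^kf(s/s_0)$. Then
$$
\tilde y\,[\,sK-s_0L\ \ M\,]=s_0^{k'-k}(0,\tilde f).
$$
By properness, $(0,\tilde f)=y'[\,sK-s_0L\ \ M\,]$ for some $y'\in T^\nu$. The entries of $sK-s_0L$ are linear forms and those of $M$ are constants. Hence $y'$ may be replaced by its homogeneous part of degree $k$. Now put $s_0=1$. $\quad\Box$

\begin{lem}\label{cramer}
Suppose that $\B$ has a proper model with $\ell$ states, and let $\lambda\in\F^n$ lie outside its singular set. Then there are a polynomial $g$ with $g(\lambda)\neq0$ and finitely many rows $f_i\in\B^\perp$ of degree $\leq\ell$ with the following property: for every $f\in\B^\perp$ of degree $\leq k$, one has
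$$
gf=\sum y_if_i\quad\textrm{with}\quad y_i\in S,\ \ \deg y_i\leq k.
$$
\end{lem}
{\em Proof}. After permuting rows and columns, we may assume that the upper left $\rho\times\rho$ block $P_0$ of $P$ is invertible at $\lambda$. Let $g=\det P_0$ (and $g=1$ if $\rho=0$). For $i>\rho$, let $P_i$ consist of the first $\rho$ entries of the $i$-th row of $P$, and put
$$
\zeta_i=(-P_i\,\mathrm{adj}(P_0),\,0,\ldots,0,g,0,\ldots,0)\in S^\nu,
$$
with $g$ in the $i$-th place. This row has degree $\leq\rho\leq\ell$. It annihilates the first $\rho$ columns of $P$, and these span the column space over $\F(s)$. So $\zeta_iP=0$, and $f_i=\zeta_iM$ lies in $\B^\perp$.

Given $f$, take $y=(y_1,\ldots,y_\nu)$ as in Lemma \ref{degree}. The row $gy-\sum_{i>\rho}y_i\zeta_i$ annihilates $P$ and is supported in the first $\rho$ places. Since $P_0$ is nonsingular, this row is zero. It remains to multiply it by $M$. $\quad\Box$

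\section{Counters}

For $r\geq0$, let $A_r$ be the polynomial ring over $\F$ in the $5r+2$ letters
$$
u_0,\ v_0\qquad\textrm{and}\qquad a_i,\ b_i,\ \alpha_i,\ \beta_i,\ \gamma_i\quad(1\leq i\leq r).
$$
We call $\alpha_i,\beta_i,\gamma_i$ the {\em tags} of level $i$. Put $p_0=u_0$ and $p_0'=v_0$, and define monomials
$$
u_i=\alpha_iu_{i-1},\qquad v_i=\beta_iu_{i-1},\qquad p_i=\gamma_ip_{i-1},\qquad p_i'=\gamma_ip_{i-1}'.
$$
Let $\kappa=(\kappa_1,\ldots,\kappa_r)$ be a sequence of positive integers. Let $I_r\subseteq A_r$ be the ideal generated by the following binomials, for $1\leq i\leq r$:
\begin{gather}
\alpha_ip_{i-1}-a_i^{\kappa_i}\alpha_ip'_{i-1},\qquad \beta_ip_{i-1}-b_i^{\kappa_i}\beta_ip'_{i-1},\label{R1}\\
\alpha_iv_{i-1}-\beta_iv_{i-1},\label{R2}\\
a_i\alpha_iv_{i-1}-\gamma_iu_{i-1},\qquad b_i\alpha_iv_{i-1}-\gamma_iv_{i-1}.\label{R3}
\end{gather}
Finally, define integers
$$
D_0=1,\qquad H_i=\kappa_iD_{i-1},\qquad D_i=H_iD_{i-1}=\kappa_iD_{i-1}^2.
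$$
One may think of a clock that starts at $u_r$, stops at $v_r$, and ticks whenever $p_r$ is replaced by $p_r'$. The next two lemmas say that a run takes exactly $D_r$ ticks.

In both induction steps below, we omit the index $r-1$ from $u,v,p,p',D$ and the index $r$ from $a,b,\alpha,\beta,\gamma,H$.

\begin{lem}\label{run}
Let $t$ be a new letter. Then $u_r-t^{D_r}v_r$ lies in the ideal of $A_r[t]$ generated by $I_r$ and $p_r-tp_r'$.
\end{lem}
{\em Proof}. This is clear for $r=0$. Suppose that $u-t^Dv$ is a combination of elements of $I_{r-1}$ and of $p-tp'$. We use this identity three times: we substitute $a^{\kappa_r}$ for $t$ and multiply by $\alpha$; we substitute $b^{\kappa_r}$ for $t$ and multiply by $\beta$; we keep $t$ and multiply by $\gamma$. Modulo $I_r$ and $p_r-tp_r'$, this gives
$$
u_r\equiv a^H\alpha v,\qquad v_r\equiv b^H\beta v,\qquad \gamma u\equiv t^D\gamma v.
$$
By (\ref{R3}), the last congruence reads $a\alpha v\equiv t^Db\alpha v$. Applying it $H$ times and using (\ref{R2}), we get $u_r\equiv t^{HD}b^H\alpha v\equiv t^{D_r}v_r$. $\quad\Box$

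\begin{lem}\label{time}
There are a set $\Omega_r$ of monomials of $A_r$ and a function $\tau_r:\Omega_r\ra\{0,1,\ldots,D_r\}$ with the following properties, in which $\sigma$ is any monomial of $A_r$.

(a) The monomials $u_r$ and $v_r$ lie in $\Omega_r$, and none of their proper multiples does. Moreover, $\tau_r(u_r)=0$ and $\tau_r(v_r)=D_r$.

(b) Let $m-m'$ be one of the generators of $I_r$. Then $\sigma m\in\Omega_r$ if and only if $\sigma m'\in\Omega_r$, and in that case $\tau_r(\sigma m')=\tau_r(\sigma m)$.

(c) One has $\sigma p_r\in\Omega_r$ if and only if $\sigma p_r'\in\Omega_r$, and in that case $\tau_r(\sigma p_r')=\tau_r(\sigma p_r)+1$.

(d) If $r\geq1$, $m\in\Omega_r$ and $\tau_r(m)$ is not divisible by $D_{r-1}$, then $\deg m\geq H_r$.
\end{lem}
{\em Proof}. For $r=0$, take $\Omega_0=\{u_0,v_0\}$, with the values $0$ and $1$. Let $r\geq1$, and write $\Omega=\Omega_{r-1}$ and $\tau=\tau_{r-1}$. We define $\Omega_r$ and $\tau_r$ by the following table, where $m\in\Omega$ and $i,j\geq0$:
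$$
\begin{array}{c|c|c}
\textrm{monomial}&\textrm{condition}&\textrm{value of }\tau_r\\ \hline
a^ib^j\alpha m& i+j=\kappa_r\tau(m)& jD\\
a^ib^j\beta m& i+j=\kappa_r\tau(m)& (H-i)D\\
a^ib^j\gamma m& i+j=H-1& jD+\tau(m)
\end{array}
$$
In every line $i+j\leq H$, so the values lie between $0$ and $HD=D_r$. A value not divisible by $D$ occurs only in the third line, and this proves (d). By (a) for $r-1$, a multiple of $\alpha u$ or of $\beta u$ in the table has $m=u$, and then $i=j=0$. The two values are $0$ and $HD$, and this proves (a).

The conditions and the values in the table depend on $m$ only through $\tau(m)$. Hence (b) holds for the generators of $I_{r-1}$.

All the monomials that remain to be considered already contain a tag of level $r$, and an element of $\Omega_r$ contains exactly one. We may therefore assume that $\sigma=a^ib^j\sigma'$ with $\sigma'\in A_{r-1}$. Then (c) follows from the third line and from (c) for $r-1$. We go through the generators of level $r$.

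Consider the first binomial in (\ref{R1}). We have
\begin{align*}
\sigma\alpha p\in\Omega_r\ &\Longleftrightarrow\ \sigma'p\in\Omega\ \textrm{ and }\ i+j=\kappa_r\tau(\sigma'p),\\
\sigma a^{\kappa_r}\alpha p'\in\Omega_r\ &\Longleftrightarrow\ \sigma'p'\in\Omega\ \textrm{ and }\ i+j+\kappa_r=\kappa_r\tau(\sigma'p').
\end{align*}
These conditions are equivalent by (c) for $r-1$, and both values are $jD$. The second binomial in (\ref{R1}) leads to the same conditions, and both values are $(H-i)D$.

For (\ref{R2}), either product lies in $\Omega_r$ exactly when $\sigma'=1$ and $i+j=H$, by (a) for $r-1$. The values $jD$ and $(H-i)D$ then agree.

For (\ref{R3}), each of the four products lies in $\Omega_r$ exactly when $\sigma'=1$ and $i+j=H-1$. Both values are $jD$ for the first binomial, and both are $(j+1)D$ for the second. $\quad\Box$

To apply Lemma \ref{first}, we need a connected set of monomials. Let $C(r,d)$ consist of $1,u_0,v_0$ and, for each level $i$, of

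-- the products of a tag of level $i$ with one of $u_{i-1},v_{i-1},p_{i-1},p'_{i-1}$;

-- the monomials $a_i\alpha_iv_{i-1}$ and $b_i\alpha_iv_{i-1}$;

-- the monomials $a_i^j\alpha_ip'_{i-1}$ and $b_i^j\beta_ip'_{i-1}$ with $1\leq j\leq d$.\\
This set is connected. It has at most $(2d+14)r+3$ elements, all of degree $\leq r+d+1$. It contains $u_r,v_r,p_r,p_r'$, and, if all $\kappa_i\leq d$, it contains the monomials occurring in (\ref{R1})--(\ref{R3}).

\section{Models of constant rank}

Let $d\geq2$ and $r\geq1$, and take $\kappa_1=\cdots=\kappa_r=d$. Then $D_i=d^{2^i-1}$. We put
$$
H=H_r=dD_{r-1}=d^{2^{r-1}}\qquad\textrm{and}\qquad k=dD_r=d^{2^r}.
$$
Let $J_r\subseteq A_r[t]$ be the ideal generated by $I_r$ and $p_r-t^dp_r'$. By Lemma \ref{run},
$$
u_r-t^kv_r\in J_r.
$$
For $h\in A_r[t]$, let $\varphi(h)$ be the sum of the coefficients in $h$ of the monomials
$$
t^{d\tau_r(m)}m\qquad(m\in\Omega_r).
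$$
By Lemma \ref{time} (b) and (c), $\varphi$ vanishes on all monomial multiples of the generators of $J_r$. Thus $\varphi(J_r)=0$.

In the following lemma, the $f_i$ are arbitrary elements of $J_r$, and not just the given generators. This is what makes it applicable to unknown models.

\begin{lem}\label{gap}
Suppose that $g(u_r-t^kv_r)=\sum y_if_i$ in $A_r[t]$, where $g(0)\neq0$, $f_i\in J_r$ and $\deg y_i\leq k$. Then $\deg f_i\geq H/2$ for some $i$.
\end{lem}
{\em Proof}. Define $\psi$ in the same way as $\varphi$, but using only those $m$ for which $\tau_r(m)=D_r$. By Lemma \ref{time} (a), we have $\psi(gu_r)=0$ and $\psi(gt^kv_r)=g(0)\neq0$. Hence there are an index $i$ and a monomial $\sigma$ of degree $\leq k$ such that $\psi(\sigma f_i)\neq0$. On the other hand, $\varphi(\sigma f_i)=0$. So $\sigma f_i$ contains a monomial divisible by $t^k$, and also a monomial $t^jm$ with
$$
m\in\Omega_r\qquad\textrm{and}\qquad j=d\tau_r(m)<k.
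$$
Let $\delta=\deg f_i$. The first monomial shows that the exponent of $t$ in $\sigma$ is at least $k-\delta$. Therefore $j\geq k-\delta$.

If $\tau_r(m)\leq D_r-D_{r-1}$, then $j\leq k-H$, and so $\delta\geq H$. Otherwise $\tau_r(m)$ lies strictly between two consecutive multiples of $D_{r-1}$, and $\deg m\geq H$ by Lemma \ref{time} (d). In this case
$$
k+\delta\ \geq\ \deg(t^jm)\ \geq\ k-\delta+H,
$$
and so $\delta\geq H/2$. $\quad\Box$

For $5r+3\leq n$, let $\Lambda_r\subseteq\mathbb{C}^n$ be the subspace $s_1=\cdots=s_{5r+3}=0$.

\begin{thm}\label{double}
Let $n\geq8$ and $d\geq2$, and put $r_0=\lfloor(n-3)/5\rfloor$. There is a first order system $\B$ in $n$ variables, with signal number at most $dn^2$ and coefficients $0,\pm1$, that has the following property. For $1\leq r\leq r_0$, every proper model of $\B$ whose singular set does not contain $\Lambda_r$ has at least
$$
\frac12\,d^{\,2^{r-1}}-(r+d+1)
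$$
states. In particular, this bound holds with $r=r_0$ for all proper models of constant rank.
\end{thm}
{\em Proof}. For each $r\leq r_0$, identify the letters of $A_r[t]$ with $s_1,\ldots,s_{5r+3}$. Let $C_r$ be obtained from $C(r,d)$ by adding the monomials $t^jp_r'$, $1\leq j\leq d$. This is a connected set of at most $12dr$ monomials of degree $\leq r+d+1$. Put
$$
\B=\B(J_1S,C_1)\times\cdots\times\B(J_{r_0}S,C_{r_0}).
$$
By Lemma \ref{first}, this is a first order system with coefficients $0,\pm1$. Its signal number is at most $6dr_0(r_0+1)\leq dn^2$.

Fix $r$, and take a proper model with $\ell$ states such that $\Lambda_r\not\subseteq Z$. The points of $\Lambda_r$ with coordinates in $\F$ are Zariski dense, so one of them, say $\lambda$, lies outside $Z$. The row $f=e(u_r)-t^ke(v_r)$, placed in the $r$-th factor, belongs to $\B^\perp$ and has degree $k$. Lemma \ref{cramer} gives an identity $gf=\sum y_if_i$.

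Project this identity onto the $r$-th factor, apply $\pi$, and substitute $\lambda_j$ for $s_j$ when $j>5r+3$. The result is an identity
$$
\bar g\,(u_r-t^kv_r)=\sum\bar y_i\bar f_i
$$
in $A_r[t]$. Here $\bar g(0)=g(\lambda)\neq0$, $\deg\bar y_i\leq k$, $\bar f_i\in J_r$ and $\deg\bar f_i\leq\ell+r+d+1$. By Lemma \ref{gap}, we conclude that $\ell+r+d+1\geq H/2$. $\quad\Box$

\begin{cor}\label{sharp}
Let $F(n)$ be the least number such that every first order system in $n$ variables with signal number $\leq2n^2$ has a proper model of constant rank with at most $F(n)$ states. Then
$$
n/5-O(1)\ \leq\ \log\log F(n)\ \leq\ n+O(\log n).
$$
The upper bound is met by minimal proper KW-models.
\end{cor}
{\em Proof}. The lower bound is the case $d=2$ of the theorem. For the upper bound, we use Theorem 41 of Liang \cite{Li}. It says that if a submodule of $S^q$ is generated in degree $\leq D$ and the quotient has dimension $j$, then its reduced Gr\"obner bases have degree at most
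$$
2\Big[\tfrac12\big((Dq)^{(n-j)^2}q+D\big)\Big]^{2^j}.
$$
So, for a first order system, (\ref{upper}) holds with $\delta=2(2q)^{(n^2+1)2^n}$. For $q\leq2n^2$, this gives $\log\mu(\B)=O(n^32^n\log n)$. $\quad\Box$

\begin{cor}\label{codim}
Let $\B$ be the system of Theorem \ref{double} with $d=2$. If a proper model of $\B$ has $\ell$ states and its singular set has codimension $c$ (where $c=n+1$ for the empty set), then
$$
c\leq13+5\log\log(2\ell+2n).
$$
\end{cor}
{\em Proof}. We may assume that $c\geq9$. Put $r=\lfloor(c-4)/5\rfloor$. Then $1\leq r\leq r_0$, and $\Lambda_r$ has codimension less than $c$. The theorem gives $2^{2^{r-1}}\leq2(\ell+r+3)\leq2\ell+2n$. Finally, $c\leq5r+8$. $\quad\Box$

{\em Remark}. With more unknowns, the rate $n/5$ improves to $n/2$, which is the rate of Yap's degree bounds \cite{Y}. Take for $S$ the polynomial ring in the $n=2r+1$ letters $a_i,b_i,t$ only. Let $\omega$ run over the $2\cdot3^r$ products of $u_0$ or $v_0$ with one tag of each level. Let $C$ consist of the monomials $\omega s_i^j$ with $0\leq j\leq d$, and define $\pi:S^C\ra A_r[t]$ as before. Its image is $\bigoplus S\omega$, and its kernel is generated by the rows $e(\omega s_i^j)-s_ie(\omega s_i^{j-1})$. The generators of $J_r$ are homogeneous in $u_0,v_0$ and in the tags of each level. Hence $J_r\cap\bigoplus S\omega$ is generated over $S$ by their products with tags of the missing levels, and these are differences of elements of $C$. So $\pi^{-1}(J_r)$ defines a first order system with signal number $2\cdot3^r(nd+1)$. By Lemma \ref{cramer} (with $\lambda=0$) and Lemma \ref{gap}, its proper models of constant rank have at least $\frac12d^{\,2^{(n-3)/2}}-(r+d+1)$ states.

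\section{Arbitrary models}

We now drop all assumptions on the pencil. Let $r\geq1$ and $n=7r+2$. Identify $S$ with the ring obtained from $A_r$ by adjoining letters $z_{i1},z_{i2}$ for $1\leq i\leq r$. These letters will select the exponents $\kappa_i$.

Let $\mathfrak a\subseteq S$ be the ideal generated by the letters of $A_r$ and by the monomials $z_{i1}^2$, $z_{i1}z_{i2}$, $z_{i2}^2$. Let $J\subseteq S$ be the ideal generated by $\mathfrak au_r$, $\mathfrak av_r$, the binomial $p_r-2p_r'$, the binomials (\ref{R2}) and (\ref{R3}), and the binomials
\begin{equation}\label{Rz}
z_{ij}\alpha_i(p_{i-1}-a_i^jp'_{i-1}),\qquad z_{ij}\beta_i(p_{i-1}-b_i^jp'_{i-1})
\end{equation}
with $1\leq i\leq r$ and $j=1,2$.

For $\kappa\in\{1,2\}^r$, put
$$
z_\kappa=z_{1\kappa_1}\cdots z_{r\kappa_r}\qquad\textrm{and}\qquad\xi_\kappa=2^{D_r},
$$
where $D_r$ is computed from $\kappa$. The recursion $D_i=\kappa_iD_{i-1}^2$ gives $\log D_r=\sum(\kappa_i-1)2^{r-i}$. Hence the $\xi_\kappa$ are exactly the numbers
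\begin{equation}\label{numbers}
2^{2^j}\qquad(0\leq j<2^r).
\end{equation}

\begin{lem}\label{select}
For every $\kappa\in\{1,2\}^r$, we have $z_\kappa(u_r-\xi_\kappa v_r)\in J$ and $z_\kappa v_r\notin J$.
\end{lem}
{\em Proof}. Let $I_r$, $\Omega_r$ and $\tau_r$ be those attached to $\kappa$. Since $z_\kappa I_r\subseteq J$, the first assertion follows from Lemma \ref{run} with $t=2$.

Define a linear functional on $S$ by sending $z_\kappa m$ to $2^{-\tau_r(m)}$ for $m\in\Omega_r$, and all other monomials to $0$. It vanishes on $\mathfrak au_r$ and $\mathfrak av_r$, by Lemma \ref{time} (a) and because $z_\kappa$ has only one factor of each level. It vanishes on the multiples of (\ref{Rz}) with $j\neq\kappa_i$, because then $z_{ij}$ does not divide $z_\kappa$. It vanishes on the multiples of all the remaining generators by Lemma \ref{time} (b) and (c). But it does not vanish at $z_\kappa v_r$. $\quad\Box$

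The next lemma says that the numbers (\ref{numbers}) cannot be produced from few parameters. It is a version of the argument of Strassen \cite{St} and Schnorr \cite{Sch}. The {\em weight} of a polynomial is the sum of the absolute values of its coefficients; it is submultiplicative.

\begin{lem}\label{count}
Let $N$ and $W$ be positive integers. For $0\leq j<N$, let $F_j$ and $G_j$ be integer polynomials in $h$ variables, of degree $\leq W$ and weight $\leq W^W$. Suppose that, at some point $\theta\in\mathbb{C}^h$,
$$
G_j(\theta)\neq0\quad\textrm{and}\quad F_j(\theta)=2^{2^j}G_j(\theta)\quad\textrm{for all }j.
$$
Then $N\leq(h+2)\log(NW+1)$.
\end{lem}
{\em Proof}. For an integer $0\leq i<2^N$ with binary digits $i_j$, put $Q_i=\prod_jF_j^{i_j}G_j^{1-i_j}$. Then $Q_i(\theta)=2^iQ_0(\theta)$, and $Q_0(\theta)\neq0$. Hence the $2^{2^N}$ sums of subfamilies of $(Q_i)$ take different values at $\theta$, and so they are different polynomials.

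These sums have degree $\leq NW$, and there are at most $(NW+1)^h$ monomials of such degree. Their coefficients are integers of absolute value $\leq2^NW^{NW}$, and the number of such integers is at most
$$
2^{N+2}W^{NW}\leq2^{N+2+NW^2}\leq2^{(NW+1)^2}.
$$
It follows that $2^N\leq(NW+1)^{h+2}$. $\quad\Box$

\begin{lem}\label{hard}
Let $\B\subseteq\U^q$ be a system in $n=7r+2$ variables. Suppose that two different standard basis rows $e,e'\in S^q$ satisfy
$$
z_\kappa(e-\xi_\kappa e')\in\B^\perp\quad\textrm{and}\quad z_\kappa e'\notin\B^\perp\quad\textrm{for all }\kappa\in\{1,2\}^r.
$$
If $\B$ has a proper model with $\ell$ states, then $(n+1)\ell+q\geq2^{r/2}/(5\sqrt r)$.
\end{lem}
{\em Proof}. Put $E=(n+1)\ell+q$. We may assume that $E\leq2^{r/2}$. The matrix $[K_1\ \cdots\ K_n\ L\ M]$ has $E$ columns. Deleting a row that is a linear combination of the others affects neither the system nor properness, so we may also assume that $\nu\leq E$. Let $\theta$ be the list of the entries of this matrix. Its length $h$ is at most $E^2$.

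Fix $\kappa$, and consider the equations
\begin{equation}\label{linear}
y(sK-L)=0,\qquad yM+\xi z_\kappa e'=z_\kappa e
\end{equation}
for a scalar $\xi$ and a row $y\in S^\nu$ of degree $\leq r$. Comparing coefficients turns them into a linear system over $\F$ with
$$
W=\nu\binom{n+r}{r}+1\leq E\,2^{n+r}
$$
unknowns. Each entry of its augmented matrix is $0$, $1$, or plus or minus an entry of $\theta$.

The row $z_\kappa(e-\xi_\kappa e')$ has degree $r$. So, by Lemma \ref{degree}, the system (\ref{linear}) is solvable. For any solution, (\ref{elim}) gives $z_\kappa(e-\xi e')\in\B^\perp$, and therefore $\xi=\xi_\kappa$.

Choose a nonsingular square submatrix of maximal order in the coefficient matrix. There is a solution in which all unknowns outside its columns vanish. As $\xi_\kappa\neq0$, the column of $\xi$ is among the chosen ones. Cramer's rule now expresses $\xi_\kappa$ as a quotient of two determinants of order $\leq W$, with nonzero denominator. These determinants are the values at $\theta$ of integer polynomials of degree $\leq W$ and weight $\leq W!$.

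In view of (\ref{numbers}), Lemma \ref{count} applies with $N=2^r$. We have
$$
NW+1\leq2^{r+r/2+8r+2}+1\leq2^{13r},
$$
and $h+2\leq\frac32E^2$ since $E\geq2$. Consequently $2^r\leq20rE^2$, which implies the assertion. $\quad\Box$

\begin{thm}\label{single}
Let $r\geq1$ and $n=7r+2$. There is a first order system in $n$ variables, with signal number at most $7n$ and coefficients $0,\pm1,-2$, such that every proper model of it has at least
$$
\frac{2^{r/2}}{5(n+1)\sqrt r}-7
$$
states.
\end{thm}
{\em Proof}. Enlarge $C(r,2)$ by the $8r$ monomials occurring in (\ref{Rz}), and by the products of $u_r$ and of $v_r$ with the $n$ letters and with the $3r$ quadratic generators of $\mathfrak a$. The resulting set $C$ is connected and has at most $46r+7\leq7n$ elements. By Lemma \ref{first}, the system $\B(J,C)$ is of first order and has the stated coefficients. By Lemma \ref{select}, it satisfies the hypothesis of Lemma \ref{hard} with $e=e(u_r)$ and $e'=e(v_r)$. $\quad\Box$

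The exponential gap occurs already for finite-dimensional systems, and there we can bound it from both sides.

\begin{cor}
For $n=7r+2$, there is a system $\B\subseteq\U^2$, consisting of pairs of polynomials of degree $\leq r$, that has a model with at most $7n$ states, while its smallest proper model has $2^{\Theta(n)}$ states.
\end{cor}
{\em Proof}. Project the system of Theorem \ref{single} onto the components indexed by $u_r$ and $v_r$. Taking all the old unknowns as states, we get a model of the image $\B$ with at most $7n$ states. We have
$$
\B^\perp=\{(g_1,g_2)\ |\ g_1u_r+g_2v_r\in J\}.
$$
So the lower bound follows from Lemmas \ref{select} and \ref{hard}. Every monomial of degree $r+1$ lies in $\mathfrak a$, and hence annihilates $\B$. Therefore $\B$ consists of pairs of polynomials of degree $\leq r$, and (\ref{upper}) holds with $\delta=r+1$. This gives $\mu(\B)\leq2n\cdot4^{n+r+1}$. $\quad\Box$

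\section{KW-models versus observable models}

Here we show that a large value of $\mu(\B)$ does not rule out small proper observable models. In particular, the two previous theorems are not consequences of lower bounds for $\mu(\B)$. The homogenization in the proof is the device by which Bayer and Stillman \cite{BS} pass from ideal membership to syzygies.

\begin{thm}\label{waste}
Let $r\geq1$ and $n=5r+4$. There is a first order system $\B$ in $n$ variables, with signal number at most $5n$, that has a proper observable model with at most $5n$ states and satisfies $\mu(\B)\geq2^{2^r}$.
\end{thm}
{\em Proof}. We use $J_r$, $C_r$, $\varphi$ and $k=2^{2^r}$ from Section 5, with $d=2$. Let $S=A_r[t,z]$, where $z$ is a new letter. Let $R$ be the first order matrix over $A_r[t]$ that Lemma \ref{first} attaches to $J_r$ and $C_r$. Multiplying the constant terms of its entries by $z$, we obtain a matrix $Q$ of linear forms. Its row module $V\subseteq S^{C_r}$ is graded.

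Write $e=e(u_r)$ and $e'=e(v_r)$, and consider the model
$$
Q(\partial)x=0,\qquad x=w',\qquad\partial_z(ex)=w_1,\qquad\partial_z(e'x)=w_2,
$$
where $w=(w',w_1,w_2)$. It has $|C_r|\leq24r$ states, and its signal number is $|C_r|+2\leq5n$. The model is observable, and its system $\B$ is of first order. In the module that defines properness, the last three groups of equations eliminate the generators corresponding to $w$. What remains is $(S^{C_r}/V)[s_0]$, on which $s_0$ is not a zero divisor. So the model is proper. Note also that
\begin{equation}\label{member}
(g',g_1,g_2)\in\B^\perp\ \Longleftrightarrow\ g'+zg_1e+zg_2e'\in V.
\end{equation}

The row $e-t^ke'$ lies in the row module of $R$. Homogenizing, we find $j\geq0$ such that $z^{j+1}(z^ke-t^ke')\in V$. By (\ref{member}),
$$
f=(0,\,z^{j+k},\,-z^jt^k)\in\B^\perp.
$$

Now take any proper KW-model of $\B$. We may assume that its pencil is a direct sum of Jordan pencils, of indices $d_i$ say. By Lemma \ref{degree} and Example 2, we have $f=yM$, where the blocks of $y$ are $h_i\eta_{d_i}$ with $\deg h_i\leq j+k-d_i$. Thus $f=\sum h_if_i$, where $f_i\in\B^\perp$ is the product of $\eta_{d_i}$ with the $i$-th block of $M$, and $\deg f_i\leq d_i$.

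Compare the coefficients of $z^{j+k}$. We see that, for some $i$, the row $f_i=(g',g_1,g_2)$ is such that $z^{d_i}$ occurs in $g_1$. In the right-hand side of (\ref{member}), take the homogeneous part of degree $d_i+1$; the row $g'$ does not contribute to it. Putting $z=1$ and applying $\pi$, we get
$$
\bar g_1u_r+\bar g_2v_r\in J_r,\qquad\bar g_1(0)\neq0,\qquad\deg\bar g_2\leq d_i.
$$
By Lemma \ref{time} (a), the value of $\varphi$ at this element is $\bar g_1(0)$ plus the coefficient of $t^k$ in $\bar g_2$. This value is zero, so $t^k$ occurs in $\bar g_2$, and $d_i\geq k$. By Example 2, the model has at least $k$ states. $\quad\Box$

\section{Concluding remark}

Relaxing condition (A) can shrink the minimal model of \cite{L} from doubly exponential to linear size for a particular system. In the worst case, however, proper models of first order systems remain doubly exponential if the pencil is to have constant rank, and at least exponential if the pencil is arbitrary. We do not know whether a doubly exponential lower bound holds for arbitrary proper models. By Corollary \ref{codim}, a proper model with $2^{O(n)}$ states of the system considered there would have to lose rank on a set of codimension $O(\log n)$.

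\end{document}
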